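# A Short Proof of Uniform Convergence Rates for Kernel Density Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Jiang (2017) bounds the error of kernel density estimation (KDE) with high probability, simultaneously over locations and bandwidth matrices. We (1) prove it from first principles in about a page, by comparing square roots of probabilities. The same argument (2) removes the decay assumption on the kernel and (3) gives a bound for arbitrary distributions and bandwidths. The printed statement has two slips, one in a radius and one in a constant. We (4) correct both and show by counterexample that neither can stand.

## 1. Introduction

KDE estimates a density $f$ on $\mathbb{R}^d$ by averaging kernels centered at the sample points. Its bandwidth often depends on the data or on the location, so one wants error bounds that hold for all bandwidths at once. Theorem 1 of Jiang (2017) is such a bound. It assumes nothing about $f$ beyond boundedness, and it allows bandwidth matrices of any eccentricity.

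The difficulty is to compare the empirical and true masses of all ellipsoids, with an error that shrinks with the mass. Jiang imports this comparison from Vapnik–Chervonenkis (VC) theory. We prove it directly, using the function

$$(\sqrt a-\sqrt b)^2=a+b-2\sqrt{ab}.$$

This function is convex in $b$, so Jensen's inequality replaces the true distribution by a second sample. It is at most $(a-b)^2/(a+b)$, so comparing the two samples reduces to coin tossing. It detects deviations in either direction, so one calculation covers both tails. Integrating over the level sets of the kernel then gives the theorem.

The full proof consists of Lemmas 1 and 2 and the computation in Section 5. It uses no result from empirical process theory.

## 2. Contributions and Related Works

**Uniform bounds for KDE.** Giné & Guillou (2002), Einmahl & Mason (2005) and Kim et al. (2019) use Talagrand's inequality with entropy bounds. They cover more kernels than we do.

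Jiang (2017) uses lighter tools: a relative deviation inequality for VC classes, which rests on Sauer's lemma, and the VC dimension of ellipsoids (Akama & Irie, 2011). He then approximates the kernel from each side by step functions and passes to the limit term by term. We keep his reduction to ellipsoids, but write it as one exact integral. Integrating set inequalities over level sets is standard (Vapnik, 1998).

**Relative deviation inequalities.** The classical proof (Anthony & Shawe-Taylor, 1993) needs a lower bound on the probability that a binomial variable reaches its mean, which is proved in Greenberg & Mohri (2014). It also needs a separate argument for each tail (Cortes et al., 2019). Haussler (1992), following Pollard, avoids the binomial estimate at the price of a scale parameter fixed in advance.

The closest work is Portier (2026), who replaces the binomial estimate by Jensen's inequality and gives an application to univariate KDE. Inserting his inequality for sets into Jiang's reduction is the simplest earlier route to the theorem that we know. Portier works with the exponential of the signed ratio $\pm t(a-b)/\sqrt{a+b}$. For one sign this is convex only in a restricted range, which he determines by a separate calculus lemma. His proof therefore has three symmetrization arguments: the upper tail, the lower tail for sets that contain a sample point, and the lower tail for sets that contain none.

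Our function is visibly convex everywhere. The calculus lemma, the range restriction and the case distinctions all disappear, and one symmetrization remains. Portier's leading constants are sharper, but ours suffice to match Jiang's. Up to constants, the statement of Lemma 2 follows from the known inequalities. Our contribution is its proof.

**Other borrowed ideas.** The second sample and the random swaps are due to Vapnik & Chervonenkis (1971). Panchenko (2003) symmetrizes self-normalized quantities by convexity, and Hellström & Durisi (2022) use convex functions of the losses on two samples. Lemma 1 is Schläfli's count of cells (see Cover, 1965). The coin-tossing estimate is Hoeffding's (1963). Summing it over $n+1$ possible values is a device from the method of types, used for example by Seeger (2002). The square root is the classical variance-stabilizing transformation for counts (Bartlett, 1936).

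## 3. Background and Setup

Let $X_1,\dots,X_n$ be independent draws from a distribution $\mathcal F$ on $\mathbb{R}^d$, with empirical distribution $\mathcal F_n$. We write $B(x,r)$ for the closed Euclidean ball and $v_d$ for the volume of $B(0,1)$.

**Assumption 1.** $\mathcal F$ has a density $f$ with $\|f\|_\infty<\infty$.

**Assumption 2.** The kernel has the form $K(u)=k(|u|)$, where $k:[0,\infty)\to[0,\infty)$ is non-increasing, and $\int_{\mathbb{R}^d}K=1$.

Jiang also assumes that $k$ decays exponentially. We do not need this.

**Definition 1.** A *unit bandwidth* is a symmetric positive definite matrix $\mathbf H_0$ of determinant 1. Its eigenvalues are $\sigma_1\ge\dots\ge\sigma_d$. For $h>0$ and $\mathbf H=h^2\mathbf H_0$, put

$$\widehat f_{\mathbf H}(x):=\frac1{nh^d}\sum_{i=1}^nK\big(\mathbf H^{-1/2}(x-X_i)\big),\qquad f_{\mathbf H}(x):=\mathbb E\,\widehat f_{\mathbf H}(x).$$

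**Definition 2.** For $0<s<k(0)$, let $L_s:=\{u:K(u)>s\}$. By Assumption 2, this is an open or closed ball about the origin, of some finite radius $r(s)\ge0$. Put

$$J:=\int_0^{k(0)}r(s)^{d/2}\,ds=\frac d2\int_0^\infty k(t)\,t^{d/2-1}\,dt,$$

where the second equality is Fubini's theorem.

**Remark 1.** Since $\int_0^{k(0)}v_d\,r(s)^d\,ds=\int K=1$, the Cauchy–Schwarz inequality gives $J\le\sqrt{k(0)/v_d}$. In particular $J$ is finite.

## 4. Uniform Convergence Bounds

Let $\mathcal B$ consist of the sets $\{q\le0\}$ and $\{q<0\}$, where $q$ is a polynomial on $\mathbb{R}^d$ of degree at most two. This class contains all open and closed ellipsoids and all single points.

**Lemma 1.** *The sets $\{q\le0\}$ pick out at most $(m+1)^{3d^2}$ different subsets of any $m$ points $z_1,\dots,z_m$.*

*Proof.* The polynomials $q$ form a space of dimension $(d+1)(d+2)/2\le3d^2$, on which each map $q\mapsto q(z_i)$ is linear. So it suffices to show that $m$ affine functions $\ell_1,\dots,\ell_m$ cut $\mathbb{R}^D$ into at most $(m+1)^D$ cells. Here a cell is a nonempty set obtained by requiring, for each $i$, one of $\ell_i\le0$ or $\ell_i>0$.

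This is clear if $m=0$ or $D=0$. Otherwise, by induction on $m$, the first $m-1$ functions give at most $m^D$ cells. Cells are convex, so any cell that $\ell_m$ splits in two meets the hyperplane $\{\ell_m=0\}$. By the induction hypothesis in that hyperplane, at most $m^{D-1}$ cells are split. The total is at most $m^D+m^{D-1}\le(m+1)^D$. □

**Lemma 2.** *Let $\mathcal F$ be any distribution on $\mathbb{R}^d$, and let $\beta_n:=4d\sqrt{\log n/n}$. With probability at least $1-1/n$,*

$$\Big|\sqrt{\mathcal F_n(B)}-\sqrt{\mathcal F(B)}\Big|\le\beta_n\qquad\text{for all }B\in\mathcal B.$$

*Proof.* The claim is vacuous for $n=1$, and $\beta_2>1$, so let $n\ge3$.

It suffices to treat the countably many sets $\{q\le0\}$ with rational coefficients, and all suprema below range over these. Indeed, for any $q$, rounding the coefficients of $q(y)\mp(1+|y|^2)/j$ finely enough gives rational $q_j$ that tend to $q$ strictly from below or strictly from above. The indicators of $\{q_j\le0\}$ then converge pointwise to that of $\{q\le0\}$ or $\{q<0\}$ respectively, and the inequality passes to the limit.

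Let $X_1',\dots,X_n'$ be an independent second sample. Let $N_B$ and $N_B'$ count the points of the two samples in $B$, and put

$$\psi(a,b):=\exp\Big(\tfrac12\big(\sqrt a-\sqrt b\big)^2\Big)=\exp\Big(\tfrac{a+b}2-\sqrt{ab}\Big).$$

This function is convex in $b\ge0$, and $\mathbb EN_B'=n\mathcal F(B)$. Jensen's inequality, applied conditionally on the first sample, gives

$$\mathbb E\sup_B\psi\big(N_B,n\mathcal F(B)\big)\le\mathbb E\sup_B\psi(N_B,N_B').\tag{1}$$

Generate the two samples by drawing $n$ pairs of independent points from $\mathcal F$, then tossing a fair coin for each pair to decide which point is $X_i$ and which is $X_i'$. Condition on the pairs and fix $B$. The total $T=N_B+N_B'$ is now fixed. The difference $S=N_B-N_B'$ is a sum of $m\le\min\{n,T\}$ independent fair signs, one for each pair with exactly one point in $B$.

If $T=0$, then $\psi(N_B,N_B')=1$. If $T>0$, then

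$$\psi(N_B,N_B')\le e^{S^2/(2T)},\qquad \mathbb P(S=s)\le e^{-s^2/T}\,\mathbb E\,e^{sS/T}=e^{-s^2/T}\cosh^m(s/T)\le e^{-s^2/(2T)}.$$

The first bound uses $(\sqrt a+\sqrt b)^2\ge a+b$, and the last uses $\cosh t\le e^{t^2/2}$. So each of the at most $n+1$ values of $S$ contributes at most 1 to the conditional mean of $\psi(N_B,N_B')$, and that mean is at most $n+1$.

As a function of the coins, $\psi(N_B,N_B')$ depends on $B$ only through which of the $2n$ points it contains. Bound the supremum by the sum over the subsets counted in Lemma 1, and average over the pairs. The right side of (1) is then at most

$$(n+1)(2n+1)^{3d^2}\le n^{7d^2},$$

because $(n+1)(2n+1)^3\le n^7$ for $n\ge3$. By Markov's inequality, with probability at least $1-n^{-d^2}\ge1-1/n$,

$$\sup_B\psi\big(n\mathcal F_n(B),n\mathcal F(B)\big)\le n^{8d^2}=e^{n\beta_n^2/2}.$$

Taking logarithms gives the claim. □

## 5. KDE Bound

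As in Jiang (2017), the bias is measured by the one-sided oscillations of $f$ near $x$.

**Definition 3.**

$$\check u_x(r):=f(x)-\inf_{B(x,r)}f,\qquad \hat u_x(r):=\sup_{B(x,r)}f-f(x).$$

**Theorem 1** (Theorem 1 of Jiang (2017), corrected). *Suppose Assumptions 1 and 2 hold, and put*

$$C:=8d\sqrt{v_d\|f\|_\infty}\;J+16d^2k(0).$$

*With probability at least $1-1/n$, both statements below hold for all $x\in\mathbb{R}^d$, $\epsilon>0$, unit bandwidths $\mathbf H_0$ and $h>(\log n/n)^{1/d}$, where $\mathbf H=h^2\mathbf H_0$:*

$$\widehat f_{\mathbf H}(x)>f(x)-\epsilon-C\sqrt{\frac{\log n}{nh^d}}\qquad\text{if }\int_{\mathbb{R}^d} K(u)\,\check u_x\big(h|u|\sqrt{\sigma_1}\big)\,du<\epsilon,$$

$$\widehat f_{\mathbf H}(x)<f(x)+\epsilon+C\sqrt{\frac{\log n}{nh^d}}\qquad\text{if }\int_{\mathbb{R}^d} K(u)\,\hat u_x\big(h|u|\sqrt{\sigma_1}\big)\,du<\epsilon.$$

**Remark 2** (The radius). The printed theorem has $1/\sqrt{\sigma_d}$ where we have $\sqrt{\sigma_1}$, the operator norm of $\mathbf H_0^{1/2}$. The two are equal for scalar bandwidths, and for all bandwidths when $d\le2$. For every $d\ge3$ the printed version is false (Example 1).

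**Remark 3** (The constant). The printed constant is

$$C_{\rm pr}=8d\sqrt{v_d\|f\|_\infty}\,(I+1)+64d^2k(0),\qquad I=\int_0^\infty k(t)\,t^{d/2}\,dt.$$

In Jiang's proof, $I$ enters as the limit of $\sum_j\big(k(j\Delta)-k((j+1)\Delta)\big)(j\Delta)^{d/2}$ as $\Delta\to0$. That limit is actually $\int t^{d/2}\,(-dk(t))=J$, and with $I$ the theorem can fail (Example 2). Once $I$ is replaced by $J$, Jiang's constant exceeds ours.

Remark 1 also gives $C\le C_{\rm pr}$ whenever $k(0)\le v_d$ or $\|f\|_\infty\le36d^2k(0)$. In these cases the theorem holds with the constant exactly as printed. The first case includes the standard Gaussian and uniform kernels for $d\le12$.

*Proof of Theorem 1.* Work on the event of Lemma 2, and fix $x$ and $\mathbf H$. The set $B_s:=x-\mathbf H^{1/2}L_s$ belongs to $\mathcal B$ and has volume $v_dh^dr(s)^d$. Since $K(u)=\int_0^{k(0)}\mathbb 1\{u\in L_s\}\,ds$, Fubini's theorem gives

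$$h^d\widehat f_{\mathbf H}(x)=\int_0^{k(0)}\mathcal F_n(B_s)\,ds,\qquad h^df_{\mathbf H}(x)=\int_0^{k(0)}\mathcal F(B_s)\,ds.\tag{2}$$

If $|\sqrt a-\sqrt b|\le\beta_n$, then $|a-b|=|\sqrt a-\sqrt b|\,(\sqrt a+\sqrt b)\le\beta_n(2\sqrt b+\beta_n)$. Hence

$$|\mathcal F_n(B_s)-\mathcal F(B_s)|\le2\beta_n\sqrt{v_d\|f\|_\infty h^d}\;r(s)^{d/2}+\beta_n^2.$$

Integrate over $s$ and divide by $h^d$. With $\eta:=\sqrt{\log n/(nh^d)}<1$, this gives

$$|\widehat f_{\mathbf H}(x)-f_{\mathbf H}(x)|\le8d\sqrt{v_d\|f\|_\infty}\,J\,\eta+16d^2k(0)\,\eta^2\le C\eta.\tag{3}$$

Finally, a change of variables gives

$$f_{\mathbf H}(x)-f(x)=\int_{\mathbb{R}^d} K(u)\,\big[f(x-\mathbf H^{1/2}u)-f(x)\big]\,du.$$

Since $|\mathbf H^{1/2}u|\le h|u|\sqrt{\sigma_1}$, the bracket lies between $-\check u_x(h|u|\sqrt{\sigma_1})$ and $\hat u_x(h|u|\sqrt{\sigma_1})$. So the first hypothesis gives $f_{\mathbf H}(x)>f(x)-\epsilon$, and the second gives $f_{\mathbf H}(x)<f(x)+\epsilon$. Together with (3), this proves both bounds. □

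## 6. Sup-norm Bounds for KDE

Jiang's Theorem 2 follows at once, with the radius corrected as above.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold. Suppose also that, for some $0<\alpha\le1$, we have $|f(x)-f(x')|\le C_\alpha|x-x'|^\alpha$ for all $x,x'$, and $m_\alpha:=\int K(u)|u|^\alpha\,du<\infty$. With probability at least $1-1/n$, for all unit bandwidths and all $h>(\log n/n)^{1/d}$,*

$$\sup_x|\widehat f_{\mathbf H}(x)-f(x)|\le C_\alpha m_\alpha\,\sigma_1^{\alpha/2}h^\alpha+C\sqrt{\frac{\log n}{nh^d}}.$$

*Proof.* Both $\check u_x(r)$ and $\hat u_x(r)$ are at most $C_\alpha r^\alpha$. Apply Theorem 1 and let $\epsilon$ decrease to $C_\alpha m_\alpha\sigma_1^{\alpha/2}h^\alpha$. □

## 7. Extension to Arbitrary Distributions

The square-root form of Lemma 2 passes directly to the estimator, with no density and no lower limit on $h$.

**Theorem 3.** *Let $\mathcal F$ be any distribution on $\mathbb{R}^d$. With probability at least $1-1/n$, for all $x$, all $h>0$, all unit bandwidths and all kernels satisfying Assumption 2,*

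$$\Big|\sqrt{\widehat f_{\mathbf H}(x)}-\sqrt{f_{\mathbf H}(x)}\Big|\le4d\sqrt{\frac{k(0)\log n}{nh^d}}.$$

*Proof.* Identity (2) holds for any $\mathcal F$. It says that the two square roots, multiplied by $h^{d/2}$, are the $L^2(0,k(0))$ norms of $s\mapsto\sqrt{\mathcal F_n(B_s)}$ and $s\mapsto\sqrt{\mathcal F(B_s)}$. On the event of Lemma 2, these functions differ by at most $\beta_n$ everywhere. Their norms therefore differ by at most $\beta_n\sqrt{k(0)}$. □

**Remark 4.** This is a confidence band for $f_{\mathbf H}$ that narrows where the estimate is small. Portier (2026, Theorem 8) gives such a band for $d=1$ and piecewise monotone kernels.

## 8. Counterexamples to the Printed Statement

These examples justify Remarks 2 and 3 and play no part in the proofs above. Both use bounded densities and compactly supported kernels, so they meet all of Jiang's assumptions.

**Example 1** (The radius). Let $d\ge3$ and $x=0$, and let $f$ and $K$ both be the uniform density on $B(0,1)$. For $0<h<1$, take

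$$\mathbf H^{1/2}=\operatorname{diag}(h^{2-d},h^2,\dots,h^2).$$

Then $\mathbf H_0=\mathbf H/h^2$ is a unit bandwidth with $\sigma_d=h^2$. Thus $\check u_0(h|u|/\sqrt{\sigma_d})=\check u_0(|u|)=0$ on the support of $K$, and the printed hypothesis holds with $\epsilon=1/(2v_d)$. The printed lower bound on $\widehat f_{\mathbf H}(0)$ tends to $1/(2v_d)$ as $n\to\infty$.

However, the ellipsoid $\mathbf H^{1/2}B(0,1)$ meets $B(0,1)$ only within the box $[-1,1]\times[-h^2,h^2]^{d-1}$. Hence $f_{\mathbf H}(0)\le2^dh^{d-2}/v_d^2$. Fix $h$ so small that this is less than $1/(2v_d)$. By the law of large numbers, the printed bound fails with probability tending to 1, whatever the constant.

**Example 2** (The constant). Let $d=1$, $x=0$ and $w=10^{-5}$. Let $K$ be uniform on $[-w,w]$, let $f$ be uniform on $[-w^2,w^2]$, and take $h=w/2$, which is admissible for large $n$. Then

$$\hat u_0\equiv0,\qquad f(0)=\frac1{2w^2},\qquad \widehat f_{\mathbf H}(0)=\frac N{nw^2},\qquad C_{\rm pr}=\frac{40+8\sqrt w/3}{w},$$

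where $N\sim\mathrm{Binomial}(n,1/2)$. Letting $\epsilon\downarrow0$ in the printed upper bound would give, with probability at least $1-1/n$,

$$N-\frac n2\le\sqrt{2w}\,\Big(40+\frac{8\sqrt w}3\Big)\sqrt{n\log n}<\frac14\sqrt{n\log n}.$$

By Stirling's formula, the single value $N=\lceil n/2+\frac14\sqrt{n\log n}\,\rceil$ has probability $n^{-5/8+o(1)}$. This exceeds $1/n$ for large $n$, a contradiction.
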